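## DUAL DECOMPOSITION IN NEARLY LINEAR TIME FOR LARGE POPULATIONS OF CONSTRAINED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs in which $P$ linear systems with polyhedral constraints interact through nondelayed linear couplings over $N$ stages. For feasible problems with bounded data, bounded variables, and fixed stage dimensions, we show that a randomized dual decomposition method reaches accuracy $\epsilon$ in cost and constraint violation with $\tilde O(PN+N^{\omega+1})$ exact arithmetic operations. Here $\omega$ is an exponent for matrix multiplication, and only logarithms of the problem size, the data bound, and $1/\epsilon$ are hidden. For $P\ge N^{\omega}$, the work is nearly linear in the size of the data. No constraint qualification, strict convexity, or bound on a condition number is needed. The method maintains a multiscale factorization of the dual Hessian and revises an agent's plan only on randomly triggered time windows.

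**Key words.** dual decomposition, dual Hessian, model predictive control, cutting plane method, computational complexity

**AMS subject classifications.** 49M27, 49M29, 68W20, 90C06, 90C20

**1. Introduction.** When $P$ dynamical systems share resources over a horizon of $N$ stages, model predictive control leads to a convex problem with $O(PN)$ data. Dual decomposition puts a price on each resource at each stage and lets every agent plan alone. Computing all responses to a single price vector already takes $\Omega(PN)$ operations. The cost of a dual method therefore depends on how often this is done, and on the linear algebra of the coordinator.

The dual Newton method of Necoara and Suykens [19] takes $\tilde O(\sqrt{PN})$ steps, each involving all agents and a dense Hessian. Klintberg and Gros [15] showed that, for nondelayed couplings, the entries of this Hessian decay away from the diagonal, and they proposed to keep only a band. Their estimate, derived from [9], involves a condition number that can grow without bound as the barrier parameter decreases. Later decay results also rely on uniform regularity; see, e.g., [20]. Without such assumptions there need be no decay at all (see section 2). This leaves open how far the temporal structure can reduce the cost in the worst case.

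Fast algorithms for linear programming do not settle this question. A general solver needs $(PN)^{\omega+o(1)}$ operations [14]. The treewidth of the problem is in general of order $\min\{P,N\}$, so the treewidth methods in [11, 10] give $\tilde O(PN^{(\omega+3)/2})$ at best when $P\ge N$. The separator method in [10] needs small separators recursively, and groups of $N$ agents limit it to $\tilde O((PN)^{3/2})$. The method in [8] is nearly linear in $P$ but exponential in the number of couplings. For large $P$, the best bound we are aware of in the literature is $\tilde O(PN^2+N^3)$. It results from a cutting plane method [17] in the dual space, which solves every subproblem $\tilde O(N)$ times, using [11]. A leading term $\tilde O(PN)$ is known for tall dense linear programs [4, 5], which correspond to agents with a single degree of freedom.

In this paper, we obtain the leading term $\tilde O(PN)$ for agents with arbitrary time-varying linear dynamics, polyhedral constraints, and convex quadratic costs. If the problem is feasible, its data and variables are bounded, and the stage dimensions are fixed, then
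$$\tilde O\left(PN+N^{\omega+1}\right)$$
operations suffice to reach accuracy $\epsilon$ with probability at least $3/4$ (Theorem 5.1). For $P\ge N^\omega$, solving the coupled problem thus costs as much as reading it, up to logarithmic factors. The count is in exact arithmetic, and the logarithmic factors are large.

The method has two parts. First, each agent keeps a basis supported on dyadic time windows, as in [1, 11]. Here the basis is a variable of the barrier function, and reducing the barrier makes it well conditioned, even in a weighted $\ell_1$ norm. The resulting weights are related to the volumetric and Lewis weights of [21, 16]. The small-power barrier, and the idea of charging $\ell_1$ movement to a decrease of the potential, come from [6]. Second, the coordinator moves toward the query points of a cutting plane method only while the potential decreases fast enough to pay for the work. Searching along such segments resembles the in-out strategy of [3]. The windows to be revised are chosen by a sampler whose output distribution does not reveal its internal randomness, a device used in [4, 5].

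Section 2 states the problem. Section 3 develops the multiscale structure for linear costs. Section 4 presents and analyzes the algorithm. Section 5 extends the result to the full problem class, and section 6 concludes.

**1.1. Notations and terminology.** We fix $\omega\in(2,3]$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations; $\omega=2.38$ is admissible. An operation is an exact real arithmetic operation, a comparison, an evaluation of an elementary function, or a draw of a uniform random number. We write $\mathbf 1$ for a vector of ones, and $v|_I$ for $v$ with its entries outside $I$ set to zero. The symbol $[a=b]$ equals 1 if $a=b$ and 0 otherwise. Constants in $O(\cdot)$ are absolute. In sections 3 and 4, $\tilde O(\cdot)$ hides a fixed power of the number $\Gamma$ defined in (3.4).

**2. Problem formulation.** We consider the inequality constrained problem class of [15] with quadratic costs:

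$$\min_z\quad f(z)=\sum_{k=1}^P\sum_{j=1}^N f_{k,j}(z_{k,j})\tag{2.1a}$$
$$\text{s.t.}\quad \sum_{k=1}^P F_{k,j}z_{k,j}=e_j,\tag{2.1b}$$
$$C_{k,j}z_{k,j}+D_{k,j+1}z_{k,j+1}=r_{k,j},\tag{2.1c}$$
$$G_{k,j}z_{k,j}\le h_{k,j},\tag{2.1d}$$

for $k=1,\dots,P$ and $j=1,\dots,N$, with $D_{k,N+1}=0$. Rows of $D_{k,j+1}$ may vanish, so (2.1c) covers initial conditions and equalities within a stage. We abbreviate (2.1b) as $Fz=e$ and (2.1c) as $Cz=r$.

*Assumption 2.1.*

1. Each $f_{k,j}$ is convex quadratic, possibly linear.
2. Each matrix in (2.1) has at most $n$ rows and columns, all data are at most $R\ge1$ in magnitude, and (2.1d) includes the bounds $\|z_{k,j}\|_\infty\le R$.
3. The problem is feasible. Its optimal value is denoted by $f^*$.

As an example, take scalar agents with $z_{k,j+1}=z_{k,j}$. For any strictly convex quadratic costs, the dual Hessian is a positive combination of the matrices $a_ka_k^T$, where $a_k=(F_{k,1},\dots,F_{k,N})^T$ is arbitrary. It need not be numerically banded. With linear costs, the example is a general dense linear program with $N$ equations and $P$ bounded variables. A bound $\tilde O(PN)$ for all $P$ and $N$ would therefore solve square dense linear programs in nearly quadratic time.

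**3. Dual decomposition.** In this section and the next, we treat the linear problem

$$\min_z\ c^Tz\quad\text{s.t.}\quad Fz=e,\quad z\in\mathcal Z=\{z\in\mathbb R^{\bar n}\mid Cz=r,\ z\ge0\}.\tag{3.1}$$

The matrices $F\in\mathbb R^{\bar p\times\bar n}$ and $C$ are structured as in (2.1), with blocks of at most $n$ rows and columns. Every stage of every agent has at least one variable, and $\bar p\ge1$. Section 5 shows that the following can be arranged.

*Assumption 3.1.* The horizon $N$ is a power of two, $P\ge N$, and a number $B\ge\max\{2,nPN\}$ is known such that

1. the entries of $c$, $F$, and $e$ are at most $B$ in magnitude;
2. $\mathbf 1\in\operatorname{range}C^T$;
3. some $z^\circ\in\mathcal Z$, not necessarily known, has all entries in $[1/B,B]$.

We minimize the dual function
$$d(\lambda)=-\min_{z\in\mathcal Z}\left(c^Tz+\lambda^T(Fz-e)\right)$$
over the box $\Omega=\{\lambda\mid\|\lambda\|_\infty\le B\}$, and denote the minimum by $d^*$. Since $\mathbf 1^Tz=\mathbf 1^Tz^\circ\le B^2$ on $\mathcal Z$,

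$$|d(\lambda)-d(\lambda')|\le2B^3\|\lambda-\lambda'\|_1.\tag{3.2}$$

We call $s$ a *slack for* $\lambda$ if $s-c-F^T\lambda\in\operatorname{range}C^T$. Given $z$ with $Cz=r$, put

$$L(\lambda)=-c^Tz+(e-Fz)^T\lambda,\qquad J(\lambda,s)=L(\lambda)+z^Ts.\tag{3.3}$$

If $s$ is a slack for $\lambda$, then $J(\lambda,s)$ does not depend on the choice of $z$. By linear programming duality, $d(\lambda)$ is the minimum of $J(\lambda,s)$ over the nonnegative slacks. If $z\in\mathcal Z$, then $L\le d$.

The barrier parameter $\tau$ will always lie in $[B^{-3},10B^5]$. For a sufficiently large absolute constant $\Gamma_0$, we set

$$\Gamma=\lceil\Gamma_0\,n\log B\rceil,\qquad\beta=\Gamma^{-4},\qquad\kappa=\Gamma^{-13},\qquad\eta=\Gamma^{-20}.\tag{3.4}$$

**3.1. A multiscale basis.** A *window of level* $l$ is the set of coordinates of one agent on a dyadic interval of $2^l$ stages. For a window $I$, let $V_I$ and $U_I$ be the spaces of vectors supported in $I$ that lie in $\ker C$ and in $\operatorname{range}C^T$, respectively. Let $I'$ and $I''$ be the halves of $I$. We choose an orthonormal basis of the orthogonal complement of $V_{I'}\oplus V_{I''}$ in $V_I$, and call its members the *external columns* of $I$. The *internal columns* are obtained in the same way from $U_I$. At level 0, we take orthonormal bases of $V_I$ and $U_I$.

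PROPOSITION 3.2. *The columns form an orthonormal basis of $\mathbb R^{\bar n}$, each window has at most $4n$ of them, and they can be computed in $\tilde O(\bar n)$ operations.*

*Proof.* Since $C$ is block diagonal with respect to the agents, the external columns form an orthonormal basis of $\ker C$ and the internal ones of $\operatorname{range}C^T$.

Let $Y_I$ consist of the vectors supported in $I$ that are orthogonal to $V_I$ and to all rows of $C$ supported in $I$. Let $X_I\subseteq Y_I$ consist of those orthogonal to $V_I$ and $U_I$. At most $2n$ further rows of $C$ meet $I$. A vector of $Y_I$ orthogonal to these lies in $V_I$ and hence vanishes. Thus $\dim X_I\le\dim Y_I\le2n$. The columns of $I$ lie in $X_{I'}\oplus X_{I''}$, which gives the count.

The computation makes two passes from short to long windows. In the first, the external columns of $I$ span $\ker C\cap(Y_{I'}\oplus Y_{I''})$, and $Y_I$ is the part of $Y_{I'}\oplus Y_{I''}$ orthogonal to them and to the rows supported in $I$. In the second, the internal columns span the part of $X_{I'}\oplus X_{I''}$ orthogonal to the external columns of all windows that contain $I$, and $X_I$ is the part orthogonal to all columns of $I$. At level 0, the direct sums are replaced by the space of all vectors supported in $I$. Each step takes place in a space of dimension at most $4n$ and costs $\tilde O(|I|)$. □

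We denote the columns by $T_a$ and their windows by $I_a$. Each coordinate $i$ belongs to $I_a$ for at most $\Gamma$ indices $a$.

The algorithm modifies the columns. It keeps a number $\delta_a$ for every column and a vector $\psi_a$ for every external column, starting from $\delta_a=0$ and $\psi_a=T_a$. The following invariants will hold throughout.

- **(I1)** The $T_a$ form a basis, $T_a$ and $\psi_a$ are supported in $I_a$, internal columns lie in $\operatorname{range}C^T$, $\psi_a\in\ker C$, and $\psi_a^TT_b=[a=b]$.
- **(I2)** For every window $I$, $\sum_{I_a=I}\delta_a\le\sum_{I_a=I}\log\|T_a\|_2$.

By (I1), $\psi_a^Tv$ is the coefficient of $T_a$ in $v$. Counting dimensions, the $\psi_a$ with $I_a\subseteq I$ form a basis of $V_I$.

**3.2. Numerical structure of the dual Hessian.** An *iterate* consists of $\tau$, a point $\lambda\in\Omega$, a vector $z$ with $Cz=r$, a vector $s$, the data $(T_a,\psi_a,\delta_a)$, and a *reported weight* $\tilde W_a$ for each external column. The stored vector $s$ is allowed to lag behind $\lambda$. The lag is measured by

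$$y_a=\psi_a^T(c+F^T\lambda-s)$$

for external $a$, and we put $y_a=0$ for internal $a$. The vector

$$\hat s=s+\sum_ay_aT_a$$

is a slack for $\lambda$, because $\hat s-c-F^T\lambda$ is orthogonal to every $\psi_a$. It is used only in the analysis. For each coordinate, define

$$q_i=\sum_a\frac{T_{a,i}^2}{s_i^2},\qquad w_i=\exp\Big(1+q_i-\beta\log s_i-\beta\sum_{a:\,i\in I_a}\delta_a\Big),\qquad x_i=-\frac{\partial w_i}{\partial s_i}=\frac{w_i(\beta+2q_i)}{s_i},$$

and for the columns, define

$$W_a=\sum_{i\in I_a}w_i,\qquad\gamma_a=(z/\tau-x)^TT_a,\qquad E_{ab}=2\sum_i\frac{w_iT_{a,i}T_{b,i}}{s_i^2}-\beta W_a[a=b].$$

A hat indicates evaluation at $\hat s$ instead of $s$. The *potential* is

$$\Phi=J(\lambda,\hat s)/\tau+\sum_i\hat w_i.$$

The numbers $\delta_a$ will record the logarithms of the factors by which the columns have been scaled. The potential thus rewards long columns, and it penalizes columns that are large relative to the slacks.

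A *perturbation of size* $\vartheta$ changes $s_i$ by at most $\vartheta s_i$, the vector $(T_{a,i})_a$ by at most $\vartheta s_i$ in Euclidean norm, and $\sum_{a:\,i\in I_a}\delta_a$ by at most $\vartheta$. If $q_i\le\Gamma$ and $\vartheta\le\Gamma^{-2}$, it follows directly from the definitions that

$$\begin{aligned}&q_i\text{ and }\log w_i\text{ change by }O(\Gamma\vartheta),\\&x_i\text{ changes by }O(\Gamma^2\vartheta)\,w_i/s_i,\\&w_iT_{a,i}T_{b,i}/s_i^2\text{ changes by }O(\Gamma^2\vartheta)\,w_i.\end{aligned}\tag{3.5}$$

Since $|T_{a,i}|\le\sqrt\Gamma\,s_i$, the change of $x_i$ alters $\gamma_a$ by $O(\Gamma^3\vartheta)w_i$.

DEFINITION 3.3. *An iterate is* regular *if $\hat s>0$, $|y_a|\le\eta$ for all $a$, and $\Phi\le d(\lambda)/\tau+20\bar n$. It is* settled *if*

$$m_a:=|\gamma_a|+|\tilde W_a-W_a|\le\kappa W_a\quad\text{for external }a,\tag{3.6a}$$
$$|\gamma_a|\le\kappa W_a\quad\text{for internal }a,\tag{3.6b}$$
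$$|E_{ab}|\le\kappa W_a\quad\text{whenever }I_a\subseteq I_b.\tag{3.6c}$$

Note that (3.6) does not involve $\lambda$.

PROPOSITION 3.4. *A regular iterate satisfies $s_i>0$, $|\hat s_i-s_i|\le\Gamma\eta s_i$, $q_i\le\Gamma$, $w_i\ge1$, and $\sum_iw_i\le21\bar n$.*

*Proof.* Since $J(\lambda,\hat s)\ge d(\lambda)$, we have $\sum\hat w_i\le20\bar n$. Evaluating $J$ with $z^\circ$ gives $\|\hat s\|_\infty\le B^{O(1)}$. Let $q=\max\{1,\max_i\hat q_i\}$. Then $\|T_a\|_2\le\|\hat s\|_\infty\sqrt{\bar nq}$, and (I2) yields
$$\beta\log\hat s_i+\beta\sum_{a:\,i\in I_a}\delta_a\le\Gamma^{-2}+\Gamma^{-3}\log q.$$
From $\hat w_i\le20\bar n$ we get $q\le\log(20\bar n)+\Gamma^{-3}\log q$, so $q\le\Gamma/2$. The same display then gives $\hat w_i\ge\exp(1/2)$. By the Cauchy–Schwarz inequality, $|\hat s_i-s_i|\le\eta\sum_a|T_{a,i}|\le\eta\Gamma\hat s_i/\sqrt2$. The claims follow from (3.5). □

In particular, $W_a\ge|I_a|$. The next result says that a settled basis is well conditioned in a weighted $\ell_1$ norm, whatever the dynamics.

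LEMMA 3.5. *At a regular and settled iterate, every $v=\sum_a\alpha_aT_a$ satisfies*

$$\sum_aW_a|\alpha_a|\le4\Gamma^9\sum_ix_i|v_i|.\tag{3.7}$$

*Proof.* Two windows are nested or disjoint, so (3.6c) gives $|E_{ab}|\le\kappa\sum_{i\in I_a\cap I_b}w_i$ for all $a,b$. Hence

$$\sum_a|E_{ab}|\le\kappa\Gamma W_b=\Gamma^{-8}\beta W_b.\tag{3.8}$$

By the definition of $E_{ab}$,
$$\beta W_a\alpha_a=2\sum_i\frac{w_iT_{a,i}v_i}{s_i^2}-\sum_bE_{ab}\alpha_b.$$
We take absolute values and sum over $a$. Using (3.8) and $\sum_a|T_{a,i}|\le\Gamma s_i$, we obtain
$$\frac\beta2\sum_aW_a|\alpha_a|\le2\Gamma\sum_i\frac{w_i}{s_i}|v_i|.$$
Finally, $w_i/s_i\le x_i/\beta$. □

For external $a$, put $A_a=F\psi_a$. Because the couplings are nondelayed, $A_a$ is supported on the stages of $I_a$. These vectors describe the dual Hessian of the weighted logarithmic barrier $-\sum_iw_i\log s_i$, with the weights held fixed. That Hessian is the symmetric matrix $\mathcal H$ with
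$$\Delta^T\mathcal H\Delta=\min_{u\in\operatorname{range}C^T}\sum_i\frac{w_i}{s_i^2}(F^T\Delta+u)_i^2.$$

COROLLARY 3.6. *At a regular and settled iterate, $\mathcal M=\frac\beta2\sum_{a\ \mathrm{external}}W_aA_aA_a^T$ satisfies*
$$(1-\Gamma^{-8})\mathcal M\preceq\mathcal H\preceq(1+\Gamma^{-8})\mathcal M.$$

*Proof.* For $v=\sum\alpha_aT_a$, (3.8) shows that $\sum w_iv_i^2/s_i^2$ equals $\frac\beta2\sum W_a\alpha_a^2$ up to a factor $1\pm\Gamma^{-8}$. In $v=F^T\Delta+u$, the external coefficients are $A_a^T\Delta$ and the internal ones are free. □

The algorithm never forms $\mathcal M$. It works with its $\ell_1$ counterpart and with a scaled approximate gradient:

$$\|\Delta\|_{(l)}=\sum_{a\text{ external of level }l}\tilde W_a|A_a^T\Delta|,\qquad\|\Delta\|_*=\sum_l\|\Delta\|_{(l)},\qquad g=\frac{e-Fz}{\tau}.$$

LEMMA 3.7. *At a regular and settled iterate, $z\in\mathcal Z$ and*

$$L(\lambda)\le d(\lambda)\le J(\lambda,\hat s)\le L(\lambda)+\Gamma^{-2}\bar n\tau.\tag{3.9}$$

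*Moreover, every $\lambda'$ with $d(\lambda')<L(\lambda)-\Gamma^{-2}\bar n\tau$ satisfies*

$$\|\lambda'-\lambda\|_*<-\Gamma^{10}g^T(\lambda'-\lambda).\tag{3.10}$$

*Proof.* Expand the $i$th unit vector as $\sum\alpha_aT_a$. By (3.6) and (3.7),
$$|z_i/\tau-x_i|=\Big|\sum_a\alpha_a\gamma_a\Big|\le4\kappa\Gamma^9x_i\le x_i/2.$$
Thus $z>0$. Next,
$$2\sum_iw_iq_i=\sum_a(E_{aa}+\beta W_a)\le2\beta\Gamma\sum_iw_i.$$
Therefore $z^T\hat s\le2\tau\sum_iw_i(\beta+2q_i)\le6\beta\Gamma\tau\sum_iw_i\le\Gamma^{-2}\bar n\tau$, which proves (3.9).

Let $s'\ge0$ be a slack for $\lambda'$ with $J(\lambda',s')=d(\lambda')$. By (3.3),
$$-\tau g^T(\lambda'-\lambda)=L(\lambda)-L(\lambda')=L(\lambda)-d(\lambda')+z^Ts'>z^T(\hat s+s').$$
On the other hand, $A_a^T(\lambda'-\lambda)=\psi_a^T(s'-\hat s)$. We apply (3.7) to $v=s'-\hat s$ and use $\tilde W_a\le2W_a$ and $x\le2z/\tau$. This gives $\|\lambda'-\lambda\|_*\le16\Gamma^9z^T(\hat s+s')/\tau$, and (3.10) follows. □

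**3.3. Local updates.** An agent restores (3.6) by operations on single windows. To *refresh* an external column $a$ is to perform, in this order,

$$s\leftarrow s+y_aT_a,\qquad z\leftarrow z-\tau\gamma_a\psi_a,\qquad\tilde W_a\leftarrow W_a,$$

where $\gamma_a$ and $W_a$ are evaluated at the new $s$. Afterwards $y_a=m_a=0$.

A violation of (3.6b) or (3.6c) is treated by a *move at* $a$. Its parameter is $\theta=\pm\eta$, with the sign opposite to that of the violating quantity.

- **(M1)** If $\gamma_a$ violates (3.6b), set $s\leftarrow s+\theta T_a$.
- **(M2)** If $E_{ab}$ violates (3.6c), $b\ne a$, and $a$ is internal, set $T_b\leftarrow T_b+\theta T_a$.
- **(M3)** If $E_{ab}$ violates (3.6c), $b\ne a$, and $a$ is external, let $v=T_b|_{I_a}$. Set $T_a\leftarrow T_a+\theta v$, and set $\psi_{a'}\leftarrow\psi_{a'}-\theta(\psi_{a'}^Tv)\psi_a$ for all external $a'$.
- **(M4)** If $E_{aa}$ violates (3.6c), set $T_a\leftarrow\exp(\theta)T_a$ and $\delta_a\leftarrow\delta_a+\theta$. If $a$ is external, also set $\psi_a\leftarrow\exp(-\theta)\psi_a$.

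A move at an external column includes a refresh of that column immediately before and after it. To *settle* is to repeat the following until (3.6) holds: refresh a column violating (3.6a) if there is one; otherwise apply (M1) if possible; otherwise apply any available move.

LEMMA 3.8. *Moves and refreshes, starting from the basis of Proposition 3.2, maintain* (I1) *and* (I2). *They do not change any $y_b$, except that a refresh of $a$ sets $y_a=0$. Let $m$ be the sum of $m_b$ over the external columns. For a refresh of $a$, or a move at $a$ made while settling, the following hold at a regular iterate.*

1. *The operation costs $\tilde O(|I_a|)$ and preserves regularity.*
2. *A refresh leaves $\Phi$ unchanged, and a move lowers $\Phi$ by at least $\kappa\eta W_a/2$.*
3. *A move raises $m$ by at most $W_a$, and a refresh raises it by at most $\Gamma^6|y_a|W_a-m_a$. In particular, refreshing a column that violates* (3.6a) *lowers $m$ by at least $\kappa W_a/2$.*

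*Proof.* For (I1), only (M3) needs a comment. There $\psi_{a'}^Tv=\psi_{a'}^TT_b=0$ whenever $I_{a'}\subseteq I_a$ and $a'\ne b$. Hence $\psi_a$ is unchanged, the columns remain a basis, and $\psi_{a'}$ changes only if $I_{a'}\supseteq I_a$. The relations $\psi_{a'}^TT_{b'}=[a'=b']$ follow by substitution. The values $y_{a'}$ are unaffected, since $y_a=0$ during the move. The claim about $y$ is immediate for the other operations.

For (I2), collect the current internal columns of a window $I$ in a matrix $\mathbf T$, and the initial ones in $\mathbf T_0$. We claim that $\det(\mathbf T_0^T\mathbf T)=\exp(\sum\delta_a)$, with the sum over these columns. Move (M4) multiplies both sides by $\exp(\theta)$. Move (M2) either adds one column of $\mathbf T$ to another or adds a vector of $U_{I'}\oplus U_{I''}$, which is orthogonal to $\mathbf T_0$. The same identity holds for the external columns of $I$. Indeed, a vector added to one of them is either a multiple of another one, or is orthogonal to all $\psi_{a'}$ with $I_{a'}\subseteq I$ and hence to $V_I$. Hadamard's inequality now gives (I2).

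An operation at $a$ reads and changes only entries indexed by $I_a$, and it reads $\lambda$ only on the stages of $I_a$. Each coordinate contributes one term to $O(\Gamma^2)$ of the sums in (3.6). These sums, the lists of violated conditions, $g$, and $c^Tz$ can thus be updated in $\tilde O(|I_a|)$ operations.

A refresh leaves $\hat s$, and hence $\Phi$, unchanged. During a move, let the parameter run from $0$ to $\theta$. The data at $\hat s$ remain a perturbation of size $O(\Gamma\eta)$ of the data at $s$ before the move, so $\hat s$ stays positive. For (M1)–(M4), the derivative of $\Phi$ with respect to the parameter is, respectively,
$$\hat\gamma_a,\qquad\hat E_{ab}+y_b\hat\gamma_a,\qquad\hat E_{ab},\qquad\hat E_{aa}.$$
In (M2) we have $|\gamma_a|\le\kappa W_a$, since (M1) has priority. By (3.5), the derivative therefore differs from the violating quantity by $O(\Gamma^4\eta)W_a\le\kappa W_a/2$. This proves claim 2 and completes claim 1.

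For claim 3, note that the operation is a perturbation confined to $I_a$. Its size is $\vartheta=O(\Gamma\eta)$ for a move and $\vartheta\le\Gamma|y_a|$ for a refresh. The update of $z$ affects only $\gamma_a$. By (3.5), every $m_b$ with $b\ne a$ changes by $O(\Gamma^3\vartheta)\sum_{i\in I_a\cap I_b}w_i$. The column modified in (M2) incurs the additional change $|\theta\gamma_a|\le\eta W_a$. Summing the first contribution over $b$ gives $O(\Gamma^4\vartheta)W_a$. If $a$ is external, then $m_a$ ends at zero. □

PROPOSITION 3.9 (initialization). *Given $\lambda\in\Omega$ and $\tau\in[B^{-3},2B^5]$, a regular and settled iterate with $y=0$ and $\Phi\le d(\lambda)/\tau+10\bar n$ can be computed in $\tilde O(\bar n)$ operations.*

*Proof.* Take the basis of Proposition 3.2, and solve $Cz=r$ by block elimination along each horizon. Set $s=c+F^T\lambda+3B^3\mathbf 1$. Then $1\le s_i\le5B^3$, and $y=0$ because $\mathbf 1\in\operatorname{range}C^T$. Orthonormality gives $q_i\le1$, so $w_i<8$. Moreover, $J(\lambda,s)-d(\lambda)\le s^Tz^\circ\le5B^5$.

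Start with the smallest barrier parameter of the form $2^j\tau$ that is at least $5B^5$; then $j\le\Gamma$. For this parameter, the excess $\Phi-d(\lambda)/\tau$ is at most $9\bar n$. Refresh all external columns and settle. Halve the parameter and repeat, until this has been done for the given $\tau$. By (3.9), each halving raises the excess by at most $\Gamma^{-2}\bar n$, so it stays below $10\bar n$.

In each round, claim 2 of Lemma 3.8 bounds the sum of $W_a$ over the moves by $\tilde O(\bar n)$. Claim 3 then gives the same bound for the refreshes caused by (3.6a). Since $W_a\ge|I_a|$, the cost follows. □

**4. An event-driven cutting plane strategy.** We now let $\lambda$ move. Two auxiliary results are needed. The first is Vaidya's cutting plane method.

LEMMA 4.1. *For $0<\varrho<1$, there is a deterministic procedure that makes $O(\bar p\log(\bar pB/\varrho))$ queries $\lambda^c\in\mathbb R^{\bar p}$ and uses $O(\bar p^{\omega+1}\log(\bar pB/\varrho))$ operations. Each query is answered by an arbitrary nonzero vector $\nu$. At termination, the set of $\lambda'\in\Omega$ with $\nu^T(\lambda'-\lambda^c)\le0$ for all queries contains no ball of radius $\varrho$.*

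*Proof.* See [21]. □

The second result produces a reliable average of heavy-tailed samples. Its exchangeability argument is taken from [7].

LEMMA 4.2. *Let $v$ be a random vector in $\mathbb R^{\bar p}$ with finitely many values. With an expected number of $\tilde O(\bar p)$ independent samples and $\tilde O(\bar p^{\,\omega})$ operations, one can compute a convex combination $\bar v$ of samples such that, for each fixed $u$,*
$$\Pr\left(|\bar v^Tu|>4\,\mathbb E|v^Tu|\right)\le\exp(-\Gamma/3).$$

*Proof.* Let $M=8\Gamma\bar p$. Draw $\Gamma$ groups of $M$ samples, and form $Q=\sum vv^T$ for each group. Draw $6\Gamma M$ further samples, and keep those with $vv^T\preceq Q$ for every group. If at least half are kept, return their mean; otherwise start again. With a generalized inverse $Q^-$, the test reads $QQ^-v=v$ and $v^TQ^-v\le1$. One trial therefore costs $\tilde O(\bar p^{\,\omega})$ [12].

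Among $M+1$ samples with outer product sum $Q'$, the numbers $v^TQ'^{\,-}v$ add up to at most $\bar p$. If this number is at most $1/2$, then $vv^T\preceq Q'-vv^T$. By exchangeability, a further sample is discarded with probability at most $\Gamma\cdot2\bar p/M=1/4$. A trial thus returns with probability at least $1/2$.

Let $\chi=\mathbb E|v^Tu|$; the case $\chi=0$ is trivial. By Markov's inequality, except with probability $2^{-\Gamma}$, some group has $\sum|v^Tu|\le2M\chi$. All kept samples then satisfy $|v^Tu|\le2M\chi$. The sum of $\min\{1,|v^Tu|/(2M\chi)\}$ over the further samples has mean at most $3\Gamma$. By Chernoff's bound, it exceeds $6\Gamma$ with probability at most $\exp(-\Gamma)$. Outside these two events, a returned mean satisfies $|\bar v^Tu|\le12\Gamma M\chi/(3\Gamma M)=4\chi$. The expected number of trials is at most two, which gives the claim. □

**4.1. Algorithm.** While $\lambda$ moves with velocity $\Delta$, each external column $a$ of level $l$ has a Poisson clock with rate

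$$\Gamma^{21}\,2^{-l}\,\tilde W_a\,|A_a^T\Delta|,\tag{4.1}$$

evaluated at the current iterate. A column is refreshed when its clock rings. Between rings only $\lambda$ changes, and it is stored as a starting point plus $t\Delta$. For now we assume that exact clocks are available.

Put $\sigma=-g^T\Delta$. When $\sigma>0$, we *test* level $l$ as follows. We freeze the iterate and run independent copies of the clocks of that level for the time $2^l\Gamma^{-31}/\sigma$. As soon as they have rung $2\Gamma$ times, we stop and raise an *alarm*. After an alarm, further rings of these copies supply independent samples

$$v=A_b/(A_b^T\Delta),\qquad\text{where }b\text{ has probability }\tilde W_b|A_b^T\Delta|/\|\Delta\|_{(l)}.\tag{4.2}$$

**Algorithm 4.1:** WALK($\lambda^c$).

**comment:** Moves $\lambda$ toward $\lambda^c$ and returns a cut

1. Set $\Delta\leftarrow\lambda^c-\lambda$.
2. If $\sigma\le0$ or $\lambda=\lambda^c$, record $(\lambda,L(\lambda))$ and **return** $\nu=g$.
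3. Move $\lambda$ with velocity $\Delta$ until it reaches $\lambda^c$ or a clock rings. In the first case, go to step 2.
4. Let $a$ be the column that rang, and test its level. On an alarm, record $(\lambda,L(\lambda))$, apply Lemma 4.2 to (4.2), and set $\nu\leftarrow\bar v+g/\sigma$.
5. Refresh $a$ and settle. If there was an alarm, **return** $\nu$. Otherwise go to step 2.

**Algorithm 4.2:** SUCCESSIVE CUTTING PLANE STRATEGY.

**comment:** Minimizes $d$ over $\Omega$

1. Set $\lambda\leftarrow0$ and $\tau\leftarrow2B^5$.
2. Initialize at $(\lambda,\tau)$ by Proposition 3.9. If $\bar n\tau\le1/B$, **return** $(\lambda,z)$.
3. Run the procedure of Lemma 4.1 with $\varrho=\min\{1,\tau\}/(32B^4)$. Answer a query outside $\Omega$ by the normal of a violated bound, and any other query by Algorithm 4.1. Stop early if $\nu=0$ is returned.
4. Let $\lambda$ be the point recorded in step 3 with the smallest recorded value. Set $\tau\leftarrow\tau/2$ and go to step 2.

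One pass through steps 2–4 of Algorithm 4.2 is called a *phase*. There are at most $\Gamma$ phases, each with at most $\Gamma N$ walks.

**4.2. Convergence of the strategy.** We call level $l$ *overloaded* if $\|\Delta\|_{(l)}>4\Gamma^{11}\sigma$. For each phase, fix a simplex $\Sigma\subseteq\Omega$ as follows. One vertex is a minimizer of $d$ over $\Omega$. The others are obtained from it by steps of length $\min\{1,\tau\}/(16B^3)$ along the coordinate axes, with signs chosen to stay in $\Omega$. Then $\Sigma$ contains a ball of radius $\varrho$, and $d\le d^*+\tau/8$ on $\Sigma$ by (3.2).

The following events are called *failures*.

- **(F1)** The integral of the rate (4.1) since the last refresh of $a$ reaches $\Gamma$.
- **(F2)** A test raises an alarm although $\|\Delta\|_{(l)}\le\Gamma^{11}\sigma$, or raises none although the level is overloaded.
- **(F3)** Within a walk, the total rate of a level, integrated over the times at which it is overloaded, reaches $\Gamma$ before any of its clocks rings at such a time.
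- **(F4)** The bound of Lemma 4.2 is violated for $u=\lambda'-\lambda$, where $\lambda'$ is a vertex of $\Sigma$.

On each occasion, the conditional probability of failure is at most $\exp(-\Gamma/3)$. For (F1) and (F3), the integrated rate up to the first ring is dominated by a standard exponential variable. For (F2), the number of rings in the test interval is Poisson with mean $\Gamma^{-10}\|\Delta\|_{(l)}/\sigma$, and Chernoff's bound applies. For (F4), the vector $u$ is fixed before the samples are drawn.

LEMMA 4.3. *Suppose that a phase starts with $d(\lambda)\le d^*+\bar n\tau$. Until the first failure, all its iterates are regular, the length $\Lambda=\int\|\Delta\|_*\,dt$ of all its walks is $\tilde O(\bar n)$, and settling costs $\tilde O(\bar n)$ operations in total.*

*Proof.* Initially $\Phi\le d^*/\tau+11\bar n$. Consider any initial part of the phase in which the iterates are regular. Between rings, the iterate is settled, $\sigma>0$, and $\dot y_a=A_a^T\Delta$. By (3.5) and (3.6a), $|\hat\gamma_a|\le2\kappa\tilde W_a$ for external $a$. Hence

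$$\dot\Phi=g^T\Delta+\sum_{a\text{ external}}\hat\gamma_a\,A_a^T\Delta\le-\sigma+2\kappa\|\Delta\|_*.\tag{4.3}$$

Unless (F2) occurs, a ring at an overloaded level ends the walk. Unless (F3) occurs, the integral of $\|\Delta\|_{(l)}$ over the overloaded times of one walk is therefore at most $2^l\Gamma^{-20}$. Summed over levels and walks, this is at most $N^2\le\bar n$. Since there are at most $\Gamma$ levels,

$$\Lambda\le4\Gamma^{12}\int\sigma\,dt+\bar n.\tag{4.4}$$

Let $S$ be the sum of $W_a$ over the moves made after the initialization. Combining (4.3), (4.4), and Lemma 3.8, and using $8\kappa\Gamma^{12}\le1/2$, we find

$$\Phi+\frac12\int\sigma\,dt+\frac{\kappa\eta}2S\le\frac{d^*}\tau+12\bar n.\tag{4.5}$$

The bound on $\Phi$ in Definition 3.3 thus holds with a margin. No $\hat s_i$ can reach zero, since $\hat w_i$ would become unbounded. Because $\tilde W_a\ge2^l$, the rate (4.1) is at least $\Gamma^{21}|\dot y_a|$, so $|y_a|<\eta$ unless (F1) occurs. Regularity therefore persists until the first failure.

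Since $\Phi\ge d^*/\tau$, (4.4) and (4.5) show that $\Lambda$ and $S$ are $\tilde O(\bar n)$. It remains to count the refreshes caused by (3.6a). At a ring we have $W_a\le2\tilde W_a$, and $\tilde W_a$ is constant between refreshes of $a$. The sum of $W_a|y_a|$ over the rings is hence at most $2\Lambda$. Initially $m\le21\kappa\Gamma\bar n\le\bar n$. By claim 3 of Lemma 3.8, the sum of $W_a$ over the refreshes caused by (3.6a) is at most
$$\frac2\kappa\left(\bar n+S+2\Gamma^6\Lambda\right)=\tilde O(\bar n).$$
The cost bound follows from $W_a\ge|I_a|$. □

LEMMA 4.4. *A phase that starts with $d(\lambda)\le d^*+\bar n\tau$ and has no failure ends at a point with $d(\lambda)\le d^*+\bar n\tau/2$, where $\tau$ is the parameter used during the phase.*

*Proof.* Suppose that all recorded values exceed $d^*+\bar n\tau/4$. Then (3.10) holds for every vertex $\lambda'$ of $\Sigma$ whenever a cut is formed. Write $u=\lambda'-\lambda$, so that $g^Tu<0$. Note that $\lambda^c-\lambda$ is a nonnegative multiple of $\Delta$.

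If the cut is formed in step 2 of the walk, then $g^T(\lambda^c-\lambda)\ge0$. Hence $\nu^T(\lambda'-\lambda^c)<0$.

If it is formed in step 4, then $\|\Delta\|_{(l)}>\Gamma^{11}\sigma$, because (F2) has not occurred. By (4.2) and (3.10),
$$\bar v^Tu\le4\,\mathbb E|v^Tu|\le\frac{4\|u\|_{(l)}}{\|\Delta\|_{(l)}}<-\frac{g^Tu}\sigma,$$
so $\nu^Tu<0$. Every sample has $v^T\Delta=1$, so $\nu^T\Delta=0$. Again $\nu^T(\lambda'-\lambda^c)<0$.

Thus no walk returns $\nu=0$, and all cuts hold on $\Sigma$. This contradicts Lemma 4.1. Some recorded value is therefore at most $d^*+\bar n\tau/4$, and (3.9) completes the proof. □

**4.3. Simulation of the clocks.** The rates (4.1) cannot be listed anew for each walk, since this would require a pass over all agents. Instead we use that all agents share the same dyadic intervals.

For each interval, arrange the external columns of all agents on that interval as the leaves of a balanced binary tree. Its depth is at most $\Gamma/100$. Draw independent standard Cauchy variables $\xi_{a,o}$ for $o=1,\dots,\Gamma^4$. At each tree node, with leaf set $\mathcal S$, store the vectors
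$$Z_{\mathcal S,o}=\sum_{a\in\mathcal S}\xi_{a,o}\tilde W_aA_a.$$
At level $l$, these have at most $n2^l$ entries. If the iterate and $\Delta$ are independent of $\xi$, the median over $o$ of $|Z_{\mathcal S,o}^T\Delta|$ equals $\sum_{a\in\mathcal S}\tilde W_a|A_a^T\Delta|$ up to a factor $1\pm1/\Gamma$, except with probability $\exp(-\Gamma)$ [13]. We then call this estimate *accurate*.

PROPOSITION 4.5. *As long as all estimates are accurate, the clocks and their copies can be simulated exactly. The cost is $\tilde O(\bar n)$ per phase, $\tilde O(N)$ per walk, $\tilde O(|I_a|)$ per move or refresh at $a$, and, in expectation, $\tilde O(2^l)$ per ring or test at level $l$.*

*Proof.* We use thinning [18]. An interval of level $l$ makes proposals at $2\Gamma^{21}2^{-l}$ times the estimate at its root. A proposal descends the tree, choosing each child with probability proportional to its estimate. The rate at which it reaches a leaf $a$ is known from the descent. By the bound on the depth, this rate lies between one and three times (4.1). We evaluate (4.1) at the leaf and accept with the ratio of the two rates. Accepted proposals have exactly the rate (4.1), and each proposal costs $\tilde O(2^l)$.

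Building the trees costs $\tilde O(\bar n)$. At the start of a walk, we compute $g^T\Delta$ and the products $Z_{\mathcal S,o}^T\Delta$ at all roots, in $\tilde O(N)$ operations. The proposal rates of each level are kept in a summation tree, from which the next proposing interval is drawn.

A refresh changes the weight of one leaf. A move at $a$ changes at most $\Gamma$ vectors $A_{a'}$, and only on the stages of $I_a$. In both cases, the stored vectors, products, and rates are updated in $\tilde O(|I_a|)$ operations. □

THEOREM 4.6. *Under Assumption 3.1, Algorithm 4.2 can be implemented with $\tilde O(PN+N^{\omega+1})$ operations so that, with probability at least $3/4$, it returns $\lambda\in\Omega$ and $z\in\mathcal Z$ with*

$$d(\lambda)\le d^*+1/B,\qquad c^Tz+\lambda^T(Fz-e)\le-d(\lambda)+1/B.\tag{4.6}$$

*Proof.* By (3.2), the first phase starts with $d(0)\le d^*+\bar n\tau$. If there is no failure, Lemma 4.4 carries this inequality through all phases, and (3.9) gives (4.6).

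We next bound the expected cost of a phase, up to the first failure or inaccurate estimate.

- Initialization and settling cost $\tilde O(\bar n)$, by Proposition 3.9 and Lemma 4.3.
- A ring at level $l$, together with its test and refresh, costs $\tilde O(2^l)$. By (4.1), the expected sum of $2^l$ over the rings is $\Gamma^{21}\mathbb E\Lambda=\tilde O(\bar n)$.
- Each of the at most $\Gamma N$ walks has at most one alarm, which costs $\tilde O(N^2+N^\omega)$.
- The procedure of Lemma 4.1 costs $\tilde O(N^{\omega+1})$.

We abort the algorithm after $\mathcal T=\Gamma^{c_0}(PN+N^{\omega+1})$ operations. By Markov's inequality, there is an absolute constant $c_0$ such that an abort precedes the first failure or inaccurate estimate with probability at most $1/8$.

To account for the dependence of the iterates on $\xi$, couple the actual run with an ideal run that uses exact clocks. By Proposition 4.5, they can be made to agree until the first inaccurate estimate. The law of the ideal run is the same for every $\xi$, so that run is independent of $\xi$, and the bound from [13] applies to each of its iterates. Within $\mathcal T$ operations, there are $O(\mathcal T^2)$ occasions for a failure or an inaccurate estimate. Their total probability is $O(\mathcal T^2)\exp(-\Gamma/3)$, which is at most $1/8$ when $\Gamma_0$ is large enough. □

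**5. Extension to quadratic costs and general inequality constraints.** We now return to (2.1) and prove the main result.

THEOREM 5.1. *Let Assumption 2.1 hold and let $0<\epsilon\le1/4$. There is a randomized algorithm that uses*
$$\left(n\log\frac{nPNR}\epsilon\right)^{O(1)}\left(PN+N^{\omega+1}\right)$$
*operations and, with probability at least $3/4$, returns a point $\hat z$ with $f(\hat z)\le f^*+\epsilon$ that satisfies* (2.1c) *exactly and violates each constraint in* (2.1b) *and* (2.1d) *by at most $\epsilon$.*

*Proof.* By adding stages and agents with one bounded variable and zero coefficients, and a zero coupling row if there is none, we may assume that $N$ is a power of two, $P\ge N$, and $\bar p\geq 1$. This changes $PN+N^{\omega+1}$ by a constant factor. We call a number *polynomial* if it is at most $(nPNR/\epsilon)^{O(1)}$.

Let $\mathcal X$ be the set defined by (2.1c) and $G_{k,j}z_{k,j}\le h_{k,j}+\epsilon\mathbf 1$. On this set, $\|z\|_\infty\le2R$. Put
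$$\mu=\frac{\epsilon}{2nPNR^2},\qquad f_\mu(z)=f(z)+\mu\|z\|_2^2.$$
Choose $\zeta\in(0,1)$, with $1/\zeta$ polynomial, so small that $f$ and each entry of $Fz$ vary by at most $\epsilon/2$ between points of $\mathcal X$ at distance at most $2\sqrt{3\zeta/\mu}$.

We first make the cost polyhedral, using the sawtooth construction (see [2]). By Cholesky factorization, each stage cost of $f_\mu$ is an affine function plus at most $n$ squares of linear forms. These forms are bounded on $\mathcal X$ by a polynomial number $Y$. Write such a form as $4Y(u_0-1/2)$ with $u_0\in[1/4,3/4]$. Its square is $4Y^2-16Y^2\varphi(u_0)$, where $\varphi(u)=u(1-u)$. Define
$$\varphi_K(u_0)=\max\Big\{\sum_{i=1}^K4^{-i}u_i\ \Big|\ 0\le u_i\le\min\{2u_{i-1},\,2-2u_{i-1}\},\ i=1,\dots,K\Big\}.$$
Since $u+\varphi(u)$ is increasing on $[0,1]$,
$$\varphi(u)=\max_{0\le u'\le\min\{2u,\,2-2u\}}\frac{u'+\varphi(u')}4.$$
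The same recursion leads from $\varphi_{K-1}$ to $\varphi_K$, and $\varphi_0=0$. Hence $0\le\varphi-\varphi_K\le4^{-K-1}$. With $K=O(\log(nPNR/\epsilon))$, replacing $\varphi$ by $\varphi_K$ changes $f_\mu$ by at most $\zeta$ on $\mathcal X$. The new cost is the minimum of a linear function over $O(nK)$ auxiliary variables per stage.

Next we pass to the form (3.1). Shift $z$ by $3R\mathbf 1$ and introduce a slack variable for each inequality. All variables are then nonnegative and polynomially bounded. In each stage, add one more nonnegative variable, and require the sum of the stage variables to equal a polynomial constant that exceeds the largest possible sum of the others by at least one. This gives $\mathbf 1\in\operatorname{range}C^T$. A feasible point of (2.1), completed by $u_1=\dots=u_K=1/4$, makes every variable at least $\epsilon$. Assumption 3.1 thus holds, with stage dimension $O(nK)$, for a polynomial $B$. We choose it so that also
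$$B\ge1/\zeta,\qquad B\ge2\left(2\max_{\mathcal X}|f|+1\right)/\epsilon.$$

Apply Theorem 4.6, and let $\hat z\in\mathcal X$ consist of the original variables of its output. For the returned $\lambda$, let $\mathcal L(z)=f_\mu(z)+\lambda^T(Fz-e)$, with minimum $\mathcal L^*$ on $\mathcal X$. The second inequality in (4.6) gives $\mathcal L(\hat z)\le\mathcal L^*+3\zeta$.

Let $z^\dagger$ minimize $f_\mu(z)+B\|Fz-e\|_1$ on $\mathcal X$. By the minimax theorem and the first inequality in (4.6),
$$\mathcal L(z^\dagger)\le f_\mu(z^\dagger)+B\|Fz^\dagger-e\|_1=\max_{\lambda'\in\Omega}\,\min_{z\in\mathcal X}\left(f_\mu(z)+\lambda'^T(Fz-e)\right)\le\mathcal L^*+3\zeta.$$
By strong convexity, both points lie within $\sqrt{3\zeta/\mu}$ of the minimizer of $\mathcal L$ on $\mathcal X$. Hence $\|\hat z-z^\dagger\|_2\le2\sqrt{3\zeta/\mu}$.

Finally, comparing $z^\dagger$ with a solution of (2.1) gives $f(z^\dagger)+B\|Fz^\dagger-e\|_1\le f^*+\epsilon/2$. Thus $f(z^\dagger)\le f^*+\epsilon/2$ and $\|Fz^\dagger-e\|_1\le\epsilon/2$. The choice of $\zeta$ completes the proof. □

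The failure probability can be reduced to $4^{-k}$ by making $k$ independent runs and keeping the cheapest output that meets the constraint tolerances.

**6. Conclusions and future research directions.** We have shown that feasible and bounded convex quadratic problems of the form (2.1), with fixed stage dimensions, can be solved to high accuracy with $\tilde O(PN+N^{\omega+1})$ exact arithmetic operations. The dual Hessian of such a problem need not be numerically banded. It does have a multiscale structure that is independent of conditioning, and this is enough to make the work nearly linear for $P\ge N^\omega$.

The result is a complexity bound. The powers of $\Gamma$ were not optimized, the method has not been tested numerically, and rounding errors have not been analyzed. Theoretical questions also remain. The term $N^{\omega+1}$ is larger than the term $N^{2.5}$ known for tall dense linear programs [5]; it arises only from Lemmas 4.1 and 4.2. It would also be useful to know whether the same ideas can lower the cost when the horizon is much longer than the number of agents.
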